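\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[shortlabels]{enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{Bayes factors for the spatial median under a Dirichlet process prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask how much evidence a Dirichlet process prior gives to a point null hypothesis about the spatial median. We derive the exact prior and posterior densities of the spatial median, and from them the Bayes factor. Its behavior depends on the dimension $k$. On the line, the Bayes factor in favor of the null is $O(n^{-1/2})$ for every sample that avoids the null value, so even a true null hypothesis is eventually rejected. For every $k\geq2$, it tends to infinity under the null, and its logarithm is $(k/2)\log n$ minus half the spatial sign statistic, up to an explicit constant, under a mild condition. Under a fixed alternative, we give a necessary and sufficient condition for consistency, and show that the Bayes factor then decays at the optimal exponential rate. We also bound the type I error under optional stopping, and establish the same dichotomy for the two-sample problem.
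\end{abstract}

\begin{keyword}
Bayesian nonparametrics \sep Bayes factor consistency \sep spatial median \sep Kac--Rice formula \sep optional stopping.
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{S1}

Tests based on spatial signs are the standard robust alternatives to Hotelling's $T^2$-test \citep{OR}. The location parameter behind them is the spatial median
$$
\theta(P)=\argmin_{\theta\in\R^k}P(\|Y-\theta\|-\|Y\|),
$$
where $\|\cdot\|$ is the Euclidean norm and $Ph=\int h\,\dd P$. Given independent observations $Y_1,\dots,Y_n$ from a distribution $P$ on $\R^k$, the one-sample problem is to test
\begin{equation}
H_0:\theta(P)=\theta_0\quad\text{vs.}\quad H_1:\theta(P)\neq\theta_0 .
\end{equation}
\citet{BG20} gave $P$ a Dirichlet process prior and proposed to reject $H_0$ when $\theta_0$ lies outside a credible ellipsoid for $\theta(P)$. They showed that this test and its two-sample version have the nominal limiting type I error, and they computed the local power.

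A credible region, however, does not say how probable $H_0$ is. For that one needs a Bayes factor, and the same prior supplies one without any further choices. Let $\Pi_0$ and $\Pi_n$ be the prior and posterior distributions of $\theta(P)$, and let $N_\epsilon$ be the ball of radius $\epsilon$ around $\theta_0$. Regarding a point null as the limit of small interval nulls \citep{BD}, we define the Bayes factor in favor of $H_0$ by
\begin{equation}\label{eBF}
B_n=\lim_{\epsilon\to0}\frac{\Pi_n(N_\epsilon)/\Pi_n(N_\epsilon^c)}{\Pi_0(N_\epsilon)/\Pi_0(N_\epsilon^c)} .
\end{equation}
If $H_0$ has prior probability $1/2$, its posterior probability is $B_n/(1+B_n)$. We ask whether the limit \eqref{eBF} exists, and whether it selects the true hypothesis.

We show that the limit exists and that the second answer depends on the dimension. Under $H_0$, for a true distribution with a bounded density, $B_n$ is of order
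$$
n^{-1/2}\quad\text{if }k=1,\qquad\qquad n^{k/2}\quad\text{if }k\geq2 .
$$
Thus the Bayes factor for the ordinary median eventually rejects a true null hypothesis, while that for the spatial median behaves as in a regular $k$-parameter model. The Bernstein--von Mises theorem, which holds in both cases, cannot detect the difference. Our main tool is an exact formula for the distribution of the spatial median of a Dirichlet process, which \citet{BG20} regarded as analytically unavailable. It also yields the exact exponential rate under alternatives, type I error bounds under optional stopping, and the corresponding two-sample results.

Section \ref{S2} reviews related work. Section \ref{S3} derives the Bayes factors and their behavior under the null. Sections \ref{S4} and \ref{S5} treat fixed alternatives and optional stopping. The proofs are collected in Section \ref{S6}, and Section \ref{S7} contains a short discussion.

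\section{Overview of existing results}\label{S2}

Exact distributions are known for means of a Dirichlet process, and for vectors of means and the variance \citep{CR,RGD}. For univariate quantiles they follow from the beta marginals \citep{Fe,HP}. In particular, \citet{HP} showed that the posterior of a quantile asymptotically puts all its mass on the observations. Our one-sample result for $k=1$ quantifies this fact and draws its consequence for testing. For $k\geq2$ there is no reduction to beta variables. The closest result that we know is the Bernstein--von Mises theorem of \citet{BG22}. It gives weak convergence, and so carries no information about a density at one point.

Kac--Rice formulas for the densities of smooth minimum contrast estimators are due to \citet{Sk}. \citet{BSS} used the area formula for Bayesian moment condition models with finite support. Our formula is of the same type. The new difficulty is that the criterion function is non-differentiable on a random dense set. These points contribute an additional term, which is the only term when $k=1$.

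The limit \eqref{eBF} will be a Savage--Dickey density ratio \citep{Di}. Such a ratio depends on the versions of the densities \citep{MR}, so we have to prove that continuous versions exist. The discreteness of the Dirichlet process is known to cause trouble for goodness-of-fit Bayes factors \citep{CP} and in location models \citep{DF}. Consistent Bayes factors for moment conditions were obtained by \citet{CSS}, using an exponentially tilted empirical likelihood in place of a prior on $P$.

The exponent in Section \ref{S4} is a minimal Kullback--Leibler divergence. Such quantities govern large deviations of Dirichlet posteriors \citep{GO} and the densities of scalar Dirichlet averages \citep{Ti}. Their dual form is familiar from empirical likelihood and bandit problems \citep{Ow,HT}. Our estimates use the tilting method of \citet{Da}, and Section \ref{S5} uses a mixture martingale in the manner of \citet{Ro} and \citet{Co}.

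\section{Non-parametric Bayes Factors}\label{S3}

\subsection{One-sample Problem}

The model is
$$
Y_1,\dots,Y_n\mid P\overset{iid}{\sim}P,\qquad P\sim\mathrm{DP}(\beta),\quad\beta=MG .
$$
The posterior is $\mathrm{DP}(\beta_n)$, where $\beta_n=\beta+n\mathbb{P}_n$ and $\mathbb{P}_n$ is the empirical measure. The following assumption is in force throughout. It holds for any non-singular Gaussian $G$.

\begin{assumption}\label{A1}
$M>0$, and $G$ has a positive continuous density $g$ with $\sup_y\|y\|^mg(y)<\infty$ for every $m\geq0$.
\end{assumption}

Let $\B$ be the closed unit ball and $\omega_k$ its volume. For $y\neq0$, put
$$
U(y)=\frac{y}{\|y\|},\qquad A(y)=\frac{I_k-U(y)U(y)^T}{\|y\|},
$$
and let both vanish at $y=0$. These are the gradient and the Hessian of the norm. Note that $\det A(y)=0$, and that $A\equiv0$ when $k=1$.

Let $\Gamma_0=\sum_jw_j\delta_{\xi_j}$, where the pairs $(w_j,\xi_j)$ form a Poisson process with intensity $w^{-1}e^{-w}\dd w\,\beta(\dd\xi)$. Let $W_i$ and $W_j'$ be independent $\mathrm{Exp}(1)$ variables. The gamma process $\Gamma=\Gamma_0+\sum_{i=1}^nW_i\delta_{Y_i}$, divided by its total mass $|\Gamma|$, has law $\mathrm{DP}(\beta_n)$. We write
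$$
R(\theta)=\int U(y-\theta)\Gamma(\dd y),\qquad R_0(\theta)=\int U(y-\theta)\Gamma_0(\dd y).
$$
The symbols $\Pr$ and $\E$ refer to these auxiliary variables, with the data held fixed.

Let $\mathcal{D}$ be the mixed discriminant, that is, the symmetric $k$-linear form with $\mathcal{D}(A,\dots,A)=\det A$. It is non-negative on positive semidefinite matrices. Let
$$
\beta_n^{[k]}(\dd z)=\beta_n(\dd z_1)\,(\beta_n+\delta_{z_1})(\dd z_2)\cdots(\beta_n+\delta_{z_1}+\dots+\delta_{z_{k-1}})(\dd z_k)
$$
be the unnormalized P\'olya urn measure. Define a measure $\nu_{n,\theta}$ on $\B^k$ by
\begin{equation}\label{enu}
\begin{split}
\int h\,\dd\nu_{n,\theta}={}&\int h\big(U(z_1-\theta),\dots,U(z_k-\theta)\big)\,\mathcal{D}\big(A(z_1-\theta),\dots,A(z_k-\theta)\big)\,\beta_n^{[k]}(\dd z)\\
&+(k-1)!\,Mg(\theta)\int_{\B}h(v,\dots,v)\,\dd v,
\end{split}
\end{equation}
and let $D_n(\theta)$ be its total mass. For example,
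\begin{equation}\label{eD12}
D_n(\theta)=2Mg(\theta)\quad(k=1),\qquad D_n(\theta)=\det\int A(y-\theta)\beta_n(\dd y)+\pi Mg(\theta)\quad(k=2).
\end{equation}
Draw $(v_1,\dots,v_k)$ from $\nu_{n,\theta}/D_n(\theta)$, independently of the other variables, and put
$$
X_\theta=R(\theta)+\sum_{j=1}^kW_j'v_j .
$$
Finally, let $O_0=\R^k$. For $n\geq1$, let $O_n$ be the open set of $\theta\notin\{Y_1,\dots,Y_n\}$ such that the vectors $Y_i-\theta$ span $\R^k$. If $k=1$, or if the data do not lie in a hyperplane, then $O_n$ is the complement of the data.

\begin{lemma}\label{L1}
Let $n\geq0$. On $O_n$ we have $0<D_n<\infty$, and $D_n(\theta)$ times the law of $X_\theta$ has a density $\rho_n(\theta,x)$ that is continuous on $O_n\times\R^k$. With $\mathcal{I}(r)=\int_r^\infty w^{-1}e^{-w}\dd w$,
\begin{equation}\label{eatom}
\rho_n(\theta,0)\geq Mg(\theta)\,\E\,\mathcal{I}(\|R(\theta)\|)>0 .
\end{equation}
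Moreover, $\rho_0(\theta,0)$ is bounded by a polynomial in $\|\theta\|$.
\end{lemma}

\begin{theorem}\label{T1}
For every $k\geq1$ and $n\geq0$, the restriction of $\Pi_n$ to $O_n$ has the continuous density
$$
f_n(\theta)=\rho_n(\theta,0),
$$
and $\Pi_n(\{Y_i\})=\Pr\{\|R(Y_i)\|\leq\Gamma(\{Y_i\})\}$. In particular, if $\theta_0\in O_n$, then the limit \eqref{eBF} exists and
$$
B_n=f_n(\theta_0)/f_0(\theta_0)\in(0,\infty).
$$
\end{theorem}

The theorem reduces the law of the spatial median to that of a linear statistic of the spatial signs, and no minimization remains. The second term of \eqref{enu} accounts for the event that $\theta(P)$ is an atom of $P$, and the first for the event that it is not.

We now let the data come from a true distribution $P^\star$, which need not have a density.

\begin{assumption}\label{A2}
$P^\star(\{\theta_0\})=0$, and $P^\star$ is not concentrated on a hyperplane through $\theta_0$.
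\end{assumption}

Under this assumption, almost surely $\theta_0\in O_n$ for all large $n$. Also, $\theta_0$ is a spatial median of $P^\star$ exactly when $P^\star$ belongs to
$$
\mathcal{N}=\{Q:\ Q(\{\theta_0\})=0,\ QU(Y-\theta_0)=0\}.
$$
Define $U_{\theta,P}=P\{U(Y-\theta)U(Y-\theta)^T\}$, $V_{\theta,P}=PA(Y-\theta)$ and $\Sigma_{\theta,P}=V_{\theta,P}^{-1}U_{\theta,P}V_{\theta,P}^{-1}$. Put $\bar u_n(\theta)=\mathbb{P}_nU(Y-\theta)$ and $\hat U_n(\theta)=U_{\theta,\mathbb{P}_n}$. The spatial sign statistic is $V_n^2=n\bar u_n^T\hat U_n^{-1}\bar u_n$.

\begin{theorem}\label{T2}
\begin{enumerate}[label={\upshape(\roman*)}]
\item Let $k=1$. There is a constant $C$, depending only on $\beta$ and $\theta_0$, such that $B_n\leq Cn^{-1/2}$ for every $n\geq1$ and every sample that does not contain $\theta_0$.
\item Let $k\geq1$, and let $P^\star\in\mathcal{N}$ satisfy Assumption \ref{A2}. Then, almost surely,
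\begin{equation}\label{enull}
B_n=\frac{D_n(\theta_0)\exp\{-V_n^2(\theta_0)/2\}}{f_0(\theta_0)\,(2\pi n)^{k/2}\,(\det U_{\theta_0,P^\star})^{1/2}}\,\{1+o(1)\}.
\end{equation}
\item If $k\geq2$ in {\upshape(ii)}, then $B_n\to\infty$ almost surely. If also $P^\star\|Y-\theta_0\|^{-1}<\infty$, then almost surely
$$
\log B_n=\frac k2\log\frac{n}{2\pi}-\frac12V_n^2(\theta_0)-\frac12\log\det\Sigma_{\theta_0,P^\star}-\log f_0(\theta_0)+o(1).
$$
\end{enumerate}
\end{theorem}

\begin{remark}
The dichotomy comes from $D_n$, which is constant for $k=1$ and grows like $n^k$ for $k\geq2$. On the line, the median of a Dirichlet process is one of its atoms. The null hypothesis therefore predicts that $\theta_0$ itself will be observed, and it is penalized when this does not happen. One can instead condition the prior on $P(Y\leq\theta_0)=1/2$, as in \citet{Do}. This gives a binomial Bayes factor, which is consistent, but which is not the limit of the Bayes factors for $|\theta(P)-\theta_0|\leq\epsilon$.
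\end{remark}

The remaining results rest on deterministic estimates of $f_n$. Define
$$
K(P,\theta)=\max_{\lambda\in\B}P\log\{1+\lambda^TU(Y-\theta)\},\qquad L_n(\theta)=nK(\mathbb{P}_n,\theta).
$$
Thus $L_n$ is a negative log empirical likelihood ratio for the spatial signs, with the multiplier confined to $\B$. Let $\Delta_n(\theta)$ be the largest absolute determinant formed from $k$ of the vectors $U(Y_i-\theta)$. Let $\phi(\cdot\,;\Sigma)$ be the $\mathrm{N}_k(0,\Sigma)$ density.

\begin{lemma}\label{L2}
Let $n\geq1$, $\theta\in O_n$ and $\kappa>0$. All functions below are evaluated at $\theta$. The constants depend only on $k$ and $M$, and in {\upshape(ii)--(iii)} also on $\kappa$.
\begin{enumerate}[label={\upshape(\roman*)}]
\item $c\,g\,n^{-k-1}e^{-L_n}\leq f_n\leq Cn^{M+k}\Delta_n^{-1}D_ne^{-L_n}$.
\item If $\hat U_n\succeq\kappa I_k$ and $n\geq C$, then $|f_n-n^{-k/2}D_n\,\phi(\sqrt n\,\bar u_n;\hat U_n)|\leq Cn^{-(k+1)/2}D_n$.
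\item If in addition $\|\bar u_n\|\leq\kappa/8$, then the maximizer in $L_n$ has norm at most $1/2$, $L_n=V_n^2/2+O(n\|\bar u_n\|^3)$, and
$$
f_n=\frac{D_ne^{-L_n}}{(2\pi n)^{k/2}(\det\hat U_n)^{1/2}}\,\{1+O(\|\bar u_n\|+n^{-1/2})\}.
$$
\end{enumerate}
\end{lemma}

\subsection{Two Sample Problem}

Now let $Y_1^{(j)},\dots,Y_{n_j}^{(j)}$ be drawn from $P^{(j)}$, $j=1,2$, where $P^{(1)}$ and $P^{(2)}$ have independent $\mathrm{DP}(\beta)$ priors. The null hypothesis is $\theta(P^{(1)})=\theta(P^{(2)})$. We define $B_{n_1,n_2}$ by applying \eqref{eBF} to $\theta(P^{(1)})-\theta(P^{(2)})$, with balls around the origin.

A superscript $(j)$ marks quantities computed from sample $j$, and $\Pi_a^{(j)}$ is the restriction of the posterior $\Pi^{(j)}$ to the points of that sample. Put
$$
\Lambda(\dd\theta)=f^{(2)}(\theta)\,\Pi^{(1)}(\dd\theta)+f^{(1)}(\theta)\,\Pi_a^{(2)}(\dd\theta).
$$

\begin{lemma}\label{L3}
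Suppose that the samples have no point in common and, if $k\geq2$, that neither lies in a hyperplane. Then $B_{n_1,n_2}$ exists and equals $\Lambda(\R^k)/\int f_0^2\in(0,\infty)$.
\end{lemma}

\begin{assumption}\label{A3}
The samples are independent. Their true distributions $P_1^\star$ and $P_2^\star$ have bounded densities, and $P_j^\star\log(1+\|Y\|)<\infty$. Also, $n=n_1+n_2\to\infty$ with $n_j/n\to\gamma_j\in(0,1)$.
\end{assumption}

\begin{theorem}\label{T3}
\begin{enumerate}[label={\upshape(\roman*)}]
\item Let $k=1$. Then $B_{n_1,n_2}\leq C(n_1^{-1/2}+n_2^{-1/2})$ for any two samples with no point in common, where $C$ depends only on $\beta$.
\item Let $k\geq2$, let Assumption \ref{A3} hold, and suppose that $\theta(P_1^\star)=\theta(P_2^\star)=\theta_0$. Let $\hat\theta^{(j)}$ be the sample spatial medians and $\Sigma_j=\Sigma_{\theta_0,P_j^\star}$. Then
$$
B_{n_1,n_2}=\frac{\phi\big(\hat\theta^{(1)}-\hat\theta^{(2)};\ \Sigma_1/n_1+\Sigma_2/n_2\big)}{\int f_0^2}\,\{1+o_P(1)\}.
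$$
In particular, $B_{n_1,n_2}\to\infty$ in probability, at the rate $n^{k/2}$.
\end{enumerate}
\end{theorem}

The common median is not specified by the hypothesis, so we need to control $\Lambda$ on the whole space. Write $\bar K(\theta)=\gamma_1K(P_1^\star,\theta)+\gamma_2K(P_2^\star,\theta)$.

\begin{lemma}\label{L4}
Let $k\geq2$ and let Assumption \ref{A3} hold. For every non-empty open $F\subset\R^k$, $n^{-1}\log\Lambda(F)\to-\inf_F\bar K$ in probability. The infimum is positive unless the closure of $F$ contains a common spatial median of $P_1^\star$ and $P_2^\star$.
\end{lemma}

\section{Asymptotic Behavior Under Fixed Alternatives}\label{S4}

In this section, we determine how fast evidence against a false null hypothesis accumulates. We write $\mathrm{KL}(P,Q)=P\log(\dd P/\dd Q)$.

\begin{theorem}\label{T4}
Let $P^\star\notin\mathcal{N}$ satisfy Assumption \ref{A2}.
\begin{enumerate}[label={\upshape(\roman*)}]
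\item If $k=1$, or if
\begin{equation}\label{elog}
P^\star\log_+(1/\|Y-\theta_0\|)<\infty,
\end{equation}
then almost surely
$$
-\frac1n\log B_n\to K(P^\star,\theta_0)=\min_{Q\in\mathcal{N}}\mathrm{KL}(P^\star,Q)>0 .
$$
\item If $k\geq2$ and \eqref{elog} fails, then $\limsup B_n=\infty$ almost surely.
\end{enumerate}
\end{theorem}

Condition \eqref{elog} holds whenever $P^\star$ has a density that is bounded near $\theta_0$. Hence, for $k\geq2$, the one-sample Bayes factor is consistent under both hypotheses at every distribution allowed by \citet{BG20}. The two-sample result is as follows.

\begin{theorem}\label{T5}
Let $k\geq2$, let Assumption \ref{A3} hold, and suppose that $\theta(P_1^\star)\neq\theta(P_2^\star)$. Then, in probability,
$$
-\frac1n\log B_{n_1,n_2}\to\inf_{\theta\in\R^k}\{\gamma_1K(P_1^\star,\theta)+\gamma_2K(P_2^\star,\theta)\}>0 .
$$
\end{theorem}

\section{Type I Error Under Optional Stopping}\label{S5}

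Suppose that $B_n$ is inspected after every observation, and that $H_0$ is rejected as soon as it is small. For a composite null, the usual martingale argument controls the type I error only on average over the null prior \citep{HHG}. Here the prior is carried by discrete distributions, so that argument says nothing about a continuous $P^\star$. The next theorem gives bounds at fixed null distributions. In it, $n$ ranges over the positive integers with $\theta_0\in O_n$.

\begin{theorem}\label{T6}
Let $0<\alpha\leq1/2$.
\begin{enumerate}[label={\upshape(\roman*)}]
\item There is a constant $C_0$, depending only on $k$, $\beta$ and $\theta_0$, such that
$$
\sup_{Q\in\mathcal{N}}Q\big(C_0n^{2k+1}B_n\leq\alpha\text{ for some }n\big)\leq\alpha .
$$
\item Let $k\geq2$, and let $P^\star\in\mathcal{N}$ satisfy Assumption \ref{A2}. There is a constant $C$, not depending on $\alpha$, such that
\begin{align*}
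P^\star(B_n\leq\alpha\text{ for some }n)&\leq C\alpha\{\log(1/\alpha)\}^{2k+1},\\
P^\star\big(B_n\leq\alpha\text{ for some }n\geq C\log(1/\alpha)\big)&\leq C\alpha .
\end{align*}
\end{enumerate}
\end{theorem}

For $k=1$, both probabilities in (ii) equal one by Theorem \ref{T2}(i).

\begin{remark}
By (i), $C_0n^{2k+1}B_n$ is a valid $p$-value for the whole of $\mathcal{N}$. By Theorem \ref{T4}(i), it decays with exponent $\min_{Q\in\mathcal{N}}\mathrm{KL}(P^\star,Q)$. Stein's lemma, applied to $P^\star$ and the minimizing $Q$, shows that no valid $p$-value has a larger exponent. Thus the Bayes factor is Bahadur optimal for this non-parametric null.
\end{remark}

\section{Proofs}\label{S6}

We first prove Lemma \ref{L1} and the density formula, then the other lemmas, and then the remaining theorems. The positive constants $c$ and $C$ may change from line to line. By concavity in $\lambda$, for $0<\eta\leq1$,
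\begin{equation}\label{eshrink}
0\leq(1-\eta)K(P,\theta)\leq\max_{\|\lambda\|\leq1-\eta}P\log\{1+\lambda^TU(Y-\theta)\}\leq K(P,\theta)\leq\log2 .
\end{equation}
Also, $K(P,\theta)=0$ if and only if the gradient at $\lambda=0$, namely $PU(Y-\theta)$, vanishes.

\begin{proof}[Proof of Lemma \ref{L1}]
\emph{Step 1: the measure $\nu_{n,\theta}$.} The measure $\beta_n^{[k]}$ is a sum over the partitions of $\{1,\dots,k\}$. A partition with block sizes $m_b$ has weight $\prod_b(m_b-1)!$. The coordinates within a block are equal, and the common value of each block is integrated against $\beta_n$.

The one-block partition contributes nothing to \eqref{enu}, because $\det A=0$. The partition into singletons contributes the mass $\det\int A(y-\theta)\beta_n(\dd y)$. Therefore
\begin{equation}\label{eD}
0<D_n(\theta)-\det\int A(y-\theta)\beta_n(\dd y)\leq Cg(\theta)+C\sum\prod_b\int\|y-\theta\|^{-m_b}\beta_n(\dd y),
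\end{equation}
where the sum is over partitions with at least $2$ and at most $k-1$ blocks. For $m\leq k-1$, the integral $\int\|y-\theta\|^{-m}\beta(\dd y)$ is bounded in $\theta$. Hence
\begin{equation}\label{eDcrude}
D_n(\theta)\leq C(n+1)^k\max\{1,\max_i\|Y_i-\theta\|^{-k}\}.
\end{equation}
Substitute $z=\theta+y$ in each block that is integrated against $\beta$. Dominated convergence then shows that $\nu_{n,\theta}$ is weakly continuous in $\theta$ away from the data. The law of $R_0(\theta)$ is also weakly continuous, because a given $\theta$ is almost surely not an atom of $\Gamma_0$.

\emph{Step 2: the law of $R_0(\theta)$.} For unit vectors $u$ and $0\leq m\leq k-1$, put
$$
b_{m,\theta}(u)=M\int_0^\infty r^{k-1-m}g(\theta+ru)\,\dd r .
$$
This function is positive, jointly continuous, and at most $C(1+\|\theta\|)^k$. If $\xi\sim G$, then $U(\xi-\theta)$ has density $b_{0,\theta}/M$ on the sphere.

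The numbers of atoms of $\Gamma_0$ with weight in $(2^{-l-1},2^{-l}]$, $l\geq0$, are independent Poisson variables with means at least $\delta\log2$, where $\delta=M/e$. The first non-empty class is therefore the $l$th with probability at most $2^{-\delta l}$. On this event, given all the counts, $R_0(\theta)$ is a sum of independent vectors, one of which has a density bounded by $C2^{lk}(1+\|\theta\|)^k$. The conditional density of $R_0(\theta)$ obeys the same bound.

Choose conjugate exponents $s,s'\in(1,\infty)$ with $s'>k/\delta$. A probability density bounded by $a$ has $L^s$-norm at most $a^{1/s'}$. Hence $R_0(\theta)$ has a density $p_\theta$, and
\begin{equation}\label{eLs}
\|p_\theta\|_{L^s}\leq\sum_{l\geq0}2^{-\delta l}\{C2^{lk}(1+\|\theta\|)^k\}^{1/s'}\leq C(1+\|\theta\|)^k .
\end{equation}

\emph{Step 3: continuity.} Locally in $\theta$, we shall write $D_n(\theta)$ times the law of $X_\theta$ as a convolution $h_\theta*\mu_\theta$. Here $\theta\mapsto h_\theta$ will be continuous into $L^{s'}$, and the finite measures $\mu_\theta$ will be weakly continuous, with densities locally bounded in $L^s$. These densities are then weakly continuous in $L^s$. Since translation is continuous in $L^{s'}$, it follows that $\rho_n(\theta,x)=\int h_\theta(x-y)\mu_\theta(\dd y)$ is jointly continuous.

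Let $n\geq1$. Choose $k$ indices whose signs $U(Y_i-\theta)$ are linearly independent; they remain so near $\theta$. Let $h_\theta$ be the density of the sum of the corresponding terms $W_iU(Y_i-\theta)$. It is the image of a fixed bounded density under an invertible linear map depending continuously on $\theta$, so it is continuous in $L^{s'}$. Let $\mu_\theta$ be $D_n(\theta)$ times the law of the rest of $X_\theta$. It is weakly continuous by Step 1, and its density has $L^s$-norm at most $D_n(\theta)\|p_\theta\|_{L^s}$.

Let $n=0$. Take $\mu_\theta$ to be the law of $R_0(\theta)$, and $h_\theta$ to be $D_0(\theta)$ times the law of $\sum_jW_j'v_j$. The second term of \eqref{enu} contributes to $h_\theta$ the density
$$
Mg(\theta)\int_0^\infty w^{k-1}e^{-w}\,w^{-k}\,\mathbf{1}\{\|x\|\leq w\}\,\dd w=Mg(\theta)\,\mathcal{I}(\|x\|),
$$
which belongs to $L^{s'}$. In the first term, expand $\mathcal{D}$ into monomials in the matrix entries and use polar coordinates in each block. Each partition with at least two blocks then contributes a linear combination of convolutions, with one factor for each block. A block of size $m\leq k-1$ gives the factor
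$$
x\mapsto a(U(x))\,b_{m,\theta}(U(x))\,\|x\|^{m-k}e^{-\|x\|},
$$
where $a$ is a polynomial. Define $r$ by $1/r=1-m/(ks)$. Since $1/r>1-m/k$, this factor belongs to $L^r$. It is continuous in $\theta$ in that space, with norm at most $C(1+\|\theta\|)^k$. The block sizes add up to $k$, so the numbers $1-1/r$ add up to $1-1/s'$. By Young's inequality, $h_\theta$ is continuous in $L^{s'}$, and its norm grows at most polynomially. With \eqref{eLs} and H\"older's inequality, this gives the bound on $\rho_0(\theta,0)$.

Finally, for any $n$, keeping only the second term of \eqref{enu} gives $\rho_n(\theta,x)\geq Mg(\theta)\E\,\mathcal{I}(\|x-R(\theta)\|)$ for almost every $x$. The right side is a convolution of an $L^{s'}$ function with an $L^s$ function. Both sides are thus continuous, and \eqref{eatom} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Fix a realization $\Gamma=\sum_jw_j\delta_{y_j}$, with distinct $y_j$ that now include the observations. Almost surely the atoms are dense, so
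$$
\Psi(\theta)=\int(\|y-\theta\|-\|y\|)\Gamma(\dd y)
$$
is strictly convex. For $\|v\|<|\Gamma|$, the function $\Psi(\theta)+v^T\theta$ has a unique minimizer $\tau(v)$, which is a geometric quantile in the sense of \citet{Ch96}. The map $\tau$ is continuous, and $\tau(0)=\theta(P)$. The subdifferential of $\Psi$ at $\theta$ is $-R(\theta)+\Gamma(\{\theta\})\B$, so
\begin{equation}\label{esub}
\tau(v)=\theta\iff\|R(\theta)-v\|\leq\Gamma(\{\theta\}).
\end{equation}
This gives the formula for $\Pi_n(\{Y_i\})$.

Let $H(\theta)=\int A(y-\theta)\Gamma(\dd y)$. It is finite for almost every $\theta$, because $A$ is locally integrable and bounded away from the origin. We claim that for bounded continuous $\chi\geq0$,
\begin{equation}\label{eMA}
\int_{\|v\|<|\Gamma|}\chi(\tau(v))\,\dd v=\int\chi(\theta)\det H(\theta)\,\dd\theta+\omega_k\sum_jw_j^k\chi(y_j).
\end{equation}
First replace $\Gamma$ by its first $m$ atoms, taking $m$ so large that they are not collinear if $k\geq2$. By \eqref{esub}, the domain of integration is, up to a null set, the disjoint union of the balls $R(y_j)+w_j\B$ and the image under $R$ of the complement of the atoms. If $k\geq2$, then $R$ is smooth and injective on that complement, with derivative $-H$. If $k=1$, the image is finite and $H=0$. In both cases \eqref{eMA} follows by a change of variables.

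Now let $m\to\infty$. Minimizers of convex functions converge when the pointwise limit has a unique minimizer, so the left side converges by dominated convergence. The matrices $H$ increase with $m$, so the right side converges monotonically. This proves \eqref{eMA}.

Equation \eqref{eMA} identifies the image of Lebesgue measure under $\tau$. By \eqref{esub}, $v=R(\tau(v))$ unless $\tau(v)$ is an atom. Hence, for measurable $\psi\geq0$,
\begin{equation}\label{eKR}
\begin{split}
\int_{\|v\|<|\Gamma|}\chi(\tau(v))\psi(v)\,\dd v={}&\int\chi(\theta)\psi(R(\theta))\det H(\theta)\,\dd\theta\\
&+\sum_j\chi(y_j)w_j^k\int_{\B}\psi(R(y_j)+w_jv)\,\dd v .
\end{split}
\end{equation}

Let $\chi$ have compact support in $O_n$, and take expectations. For the first term, write $\det H(\theta)=\int\mathcal{D}(A(z_1-\theta),\dots,A(z_k-\theta))\,\Gamma^{\otimes k}(\dd z)$. The Palm formula for the gamma process \citep{LW}, applied $k$ times, states that for $h\geq0$,
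$$
\E\int h(\Gamma,z)\,\Gamma^{\otimes k}(\dd z)=\int\E\,h\Big(\Gamma+\sum_{j=1}^kW_j'\delta_{z_j},z\Big)\beta_n^{[k]}(\dd z).
$$
The second term involves only atoms of $\Gamma_0$, since $\chi$ vanishes at the observations. Adding an atom at $\theta$ does not change $R(\theta)$. By Mecke's formula for Poisson processes, this term has expectation
$$
\int\chi(\theta)Mg(\theta)\int_0^\infty w^{k-1}e^{-w}\int_{\B}\E\,\psi(R(\theta)+wv)\,\dd v\,\dd w\,\dd\theta .
$$
Comparing with \eqref{enu}, the right side of \eqref{eKR} has expectation
$$
\int\chi(\theta)D_n(\theta)\,\E\psi(X_\theta)\,\dd\theta=\iint\chi(\theta)\psi(x)\rho_n(\theta,x)\,\dd x\,\dd\theta .
$$
Let $\psi$ be the uniform density on $\epsilon\B$, and let $\epsilon\to0$. By Lemma \ref{L1}, the last integral tends to $\int\chi(\theta)\rho_n(\theta,0)\dd\theta$. By bounded convergence, the expectation of the left side of \eqref{eKR} tends to $\E\chi(\theta(P))$. This proves the density formula. The formula for $B_n$ follows because $f_0$ and $f_n$ are continuous and positive at $\theta_0$.
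\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Write $u_i=U(Y_i-\theta)$ and $\ell(\lambda)=\sum_i\log(1+\lambda^Tu_i)$, and let $\hat\lambda$ maximize $\ell$ over $\B$. When $\ell(\lambda)$ is finite, put
$$
a_i=\frac{u_i}{1+\lambda^Tu_i},\qquad S_\lambda=\sum_{i=1}^nW_ia_i,
$$
and let $q_\lambda$ be the density of $S_\lambda$. Changing the rate of $W_i$ from $1$ to $1+\lambda^Tu_i$ shows that, almost everywhere,
\begin{equation}\label{etilt}
q_0(x)=e^{-\ell(\lambda)}e^{\lambda^Tx}q_\lambda(x).
\end{equation}
Now $X_\theta=S_0+Z$, where $Z=R_0(\theta)+\sum_jW_j'v_j$ is independent of $S_0$ and has a density. Since $q_0$ is bounded, $x\mapsto\E q_0(x-Z)$ is the continuous density of $X_\theta$. Hence
\begin{equation}\label{ekey}
f_n=D_n\,e^{-\ell(\lambda)}\,\E\{e^{-\lambda^TZ}q_\lambda(-Z)\}.
\end{equation}
Moreover, $\|Z\|\leq|\Gamma_0|+\sum_jW_j'$, and this bound has the $\mathrm{Ga}(M+k,1)$ distribution.

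(i) For the upper bound, take $\lambda=(1-\eta)\hat\lambda$ with $\eta=1/n$. Then $\ell(\lambda)\geq(1-\eta)L_n\geq L_n-1$, and $\E e^{-\lambda^TZ}\leq\eta^{-(M+k)}$. Using the $k$ summands that define $\Delta_n$ gives $q_\lambda\leq2^k/\Delta_n$. Substitute these bounds in \eqref{ekey}.

For the lower bound, take $\lambda=\hat\lambda$, and let $m=\E S_\lambda=\nabla\ell(\hat\lambda)$. Optimality over $\B$ gives $\lambda^Tm=\|m\|$. Therefore
$$
\sum_i\|a_i\|=\sum_i\frac{1}{1+\lambda^Tu_i}=n-\lambda^Tm\leq n,
$$
so that $\|m\|\leq n$ and $\E\|S_\lambda-m\|^2\leq n^2$.

Let $\zeta$ be uniform on $\B$ and independent of $S_\lambda$. The vector $S_\lambda+\zeta$ has mean $m$ and the log-concave density $x\mapsto\Pr(\|S_\lambda-x\|\leq1)/\omega_k$. It lies within distance $2n+1$ of $m$ with probability at least $3/4$, so the maximum of this density is at least $cn^{-k}$. The maximum of a log-concave density on $\R^k$ is at most $e^k$ times its value at the mean \citep{Fr}. Hence $\Pr(\|S_\lambda-m\|\leq1)\geq cn^{-k}$.

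By \eqref{eatom} and \eqref{etilt},
$$
f_n\geq Mg\,e^{-L_n}\,\E\{e^{\lambda^TS_\lambda}\,\mathcal{I}(\|S_\lambda+R_0(\theta)\|)\}.
$$
Jensen's inequality gives $\mathcal{I}(r)\geq e^{-r}/(1+r)$. On the event $\{\|S_\lambda-m\|\leq1,\ |\Gamma_0|\leq1\}$, we have $\lambda^TS_\lambda\geq\|m\|-1$ and $\|S_\lambda+R_0(\theta)\|\leq\|m\|+2$. The integrand is then at least $e^{-3}/(n+3)$. The event has probability at least $cn^{-k}$, which proves (i).

(ii) Let $\|\lambda\|\leq1/2$ and $\hat U_\lambda=n^{-1}\sum_ia_ia_i^T$. Then $\|a_i\|\leq2$ and $\hat U_\lambda\succeq(4\kappa/9)I_k$. By concavity of the logarithm, the characteristic function of $(S_\lambda-\E S_\lambda)/\sqrt n$ has modulus
$$
\prod_i\{1+(t^Ta_i)^2/n\}^{-1/2}\leq(1+4\|t\|^2/n)^{-n\kappa/18}.
$$
For $n\geq C$, the integral of this bound over $\|t\|>n^{1/6}$ is $O(n^{-1/2})$. For $\|t\|\leq n^{1/6}$, the logarithm of the characteristic function is $-t^T\hat U_\lambda t/2+O(\|t\|^3/\sqrt n)$. Fourier inversion gives
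\begin{equation}\label{eLLT}
\sup_x\Big|n^{k/2}q_\lambda(x)-\phi\Big(\frac{x-\E S_\lambda}{\sqrt n};\hat U_\lambda\Big)\Big|\leq Cn^{-1/2}.
\end{equation}
Use this in \eqref{ekey} with $\lambda=0$. Since $\phi(\cdot\,;\hat U_n)$ has a bounded gradient and $\E\|Z\|\leq M+k$, we obtain (ii).

(iii) The inequality $\log(1+x)\leq x-x^2/4$, valid for $|x|\leq1$, gives
$$
0\leq\ell(\hat\lambda)\leq n\big(\|\hat\lambda\|\|\bar u_n\|-\kappa\|\hat\lambda\|^2/4\big).
$$
Hence $\|\hat\lambda\|\leq4\|\bar u_n\|/\kappa\leq1/2$. The maximizer is interior, so $\E S_{\hat\lambda}=0$. Also,
$$
\hat U_{\hat\lambda}=\hat U_n+O(\|\bar u_n\|),\qquad\E e^{-\hat\lambda^TZ}=1+O(\|\bar u_n\|),\qquad\E\{(1+\|Z\|)e^{\|Z\|/2}\}\leq C.
$$
Equations \eqref{ekey} and \eqref{eLLT} with $\lambda=\hat\lambda$ now give the expansion of $f_n$.

For $\|\lambda\|\leq1/2$, we have $\ell(\lambda)=n(\lambda^T\bar u_n-\lambda^T\hat U_n\lambda/2)+O(n\|\lambda\|^3)$. The maximizers of $\ell$ and of this quadratic both lie in that ball and are $O(\|\bar u_n\|)$. This gives the expansion of $L_n$.
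\end{proof}

We record three further bounds. If $k=1$, then $\hat U_n=\Delta_n=1$ on $O_n$. Lemma \ref{L2}(i)--(ii) and \eqref{eD12} then give, for all $n\geq1$,
\begin{equation}\label{eline}
f_n(\theta)\leq Cg(\theta)n^{-1/2},\qquad\theta\in O_n .
\end{equation}
Next, suppose that $Y_1,\dots,Y_{k+1}$ are affinely independent. The determinant of $\sum_{i\leq k+1}(Y_i-\theta)(Y_i-\theta)^T$ is smallest when $\theta$ is their mean, and it is positive there. By the Cauchy--Binet formula,
\begin{equation}\label{eDelta}
\Delta_n(\theta)\geq c(Y_1,\dots,Y_{k+1})\,(1+\|\theta\|)^{-k},\qquad n\geq k+1,\ \theta\in O_n .
\end{equation}
Finally, if $P(\|Y\|>r)<1/4$ and $\|\theta\|>3r$, then $P(\|Y-\theta\|-\|Y\|)\geq\frac34(\|\theta\|-2r)-\frac14\|\theta\|>0$. Such a $\theta$ is not a spatial median of $P$. Markov's inequality therefore gives
\begin{equation}\label{etail}
\Pi_n(\|\theta\|>3r)\leq4\beta_n(\|y\|>r)/(M+n).
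\end{equation}

\begin{proof}[Proof of Lemma \ref{L3}]
By \eqref{etail}, the prior and both posteriors have moments of all orders. Their densities grow at most polynomially at infinity, by Lemma \ref{L1}, Lemma \ref{L2}(i), \eqref{eDcrude}, \eqref{eline} and \eqref{eDelta}. By dominated convergence, the prior density $x\mapsto\int f_0(\theta+x)f_0(\theta)\dd\theta$ of the difference is finite and continuous.

Under the posterior, the event that both medians are observations puts no mass near the origin, because the samples are disjoint. The rest of the law of the difference has density
$$
\int f^{(1)}(\theta+x)f^{(2)}(\theta)\,\dd\theta+\int f^{(2)}(\theta-x)\,\Pi_a^{(1)}(\dd\theta)+\int f^{(1)}(\theta+x)\,\Pi_a^{(2)}(\dd\theta).
$$
The last two terms are finite sums of functions that are continuous near $x=0$. Let $\chi$ be continuous with compact support, equal to one near the first sample and to zero near the second. The first term equals
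$$
\int(\chi f^{(1)})(\theta)\,f^{(2)}(\theta-x)\,\dd\theta+\int\{(1-\chi)f^{(1)}\}(\theta+x)\,f^{(2)}(\theta)\,\dd\theta .
$$
For small $x$, the shifted factor in each integral is continuous and polynomially bounded on the support of the other factor. Dominated convergence shows that the density is continuous at the origin, where its value is $\Lambda(\R^k)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L4}]
\emph{Step 1: uniform laws of large numbers.} Compactify $\R^k$ by adding the sphere of directions, and set $U(y-\theta)=-e$ when $\theta$ is the point at infinity in direction $e$. At each point of this compact space, $\theta\mapsto U(y-\theta)$ is continuous for almost every $y$. For uniformly bounded functions with this property, sample averages converge uniformly in probability to a continuous limit \citep[Lemma 2.4]{NM}.

Apply this to $\log\{1+\lambda^TU(y-\theta)\}$ with $\|\lambda\|\leq1-\eta$, and use \eqref{eshrink}. We obtain
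\begin{equation}\label{eULLN}
\sup_\theta\big|\{L^{(1)}(\theta)+L^{(2)}(\theta)\}/n-\bar K(\theta)\big|=o_P(1),
\end{equation}
and $\bar K$ is continuous on the compactification. It equals $\log2$ at infinity and vanishes only at a common median. This proves the last assertion of the lemma.

\emph{Step 2: the mean of $D^{(j)}$.} The observations are almost surely distinct. Sorting the tuples in \eqref{enu} by their distinct values gives
\begin{equation}\label{eU}
D^{(j)}(\theta)=\sum_{i_1,\dots,i_k\text{ distinct}}\mathcal{D}\big(A(Y^{(j)}_{i_1}-\theta),\dots,A(Y^{(j)}_{i_k}-\theta)\big)+D'(\theta).
\end{equation}
Here $D'(\theta)\geq0$ consists of a multiple of $g(\theta)$ and $O(n^{k-1})$ further terms. Tuples with all coordinates equal contribute nothing. Each further term is therefore bounded by a constant times a product of factors $\|z-\theta\|^{-m}$ with $m\leq k-1$, evaluated at distinct observations or integrated against $\beta$. Let $\E^\star$ denote expectation over the data. Since the densities are bounded,
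\begin{equation}\label{eED}
\sup_\theta\E^\star D'(\theta)\leq Cn^{k-1},\qquad\sup_\theta\E^\star D^{(j)}(\theta)\leq Cn^k .
\end{equation}

\emph{Step 3: the lower bound.} For a closed ball $F'\subset F$, Lemma \ref{L2}(i) and \eqref{eULLN} give
$$
\Lambda(F)\geq\int_{F'}f^{(1)}f^{(2)}\geq\exp\{-n\sup_{F'}\bar K-o_P(n)\}.
$$
By continuity, $\sup_{F'}\bar K$ can be made arbitrarily close to $\inf_F\bar K$.

\emph{Step 4: the upper bound.} By Lemma \ref{L2}(i) and \eqref{eDelta},
\begin{equation}\label{efup}
f^{(j)}(\theta)\leq C'n^{M+k}(1+\|\theta\|)^kD^{(j)}(\theta)\,e^{-L^{(j)}(\theta)},
\end{equation}
where $C'$ is random but does not depend on $n$ or $\theta$. The atoms obey a similar bound. In one-sample notation, take $\theta=Y_i$, and let $\lambda$ be $1-1/n$ times a maximizer in $L_n(Y_i)$. Then
$$
\Pi_n(\{Y_i\})\leq\E\exp\{\|\lambda\|W_i-\lambda^TR(Y_i)\}\leq n^{M+1}e^{1-L_n(Y_i)} .
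$$
Fix $\epsilon>0$ and put $r_n=e^{\epsilon n}$. These bounds and \eqref{eULLN} show that $\Lambda(F\cap r_n\B)$ is at most $r_n^{2k}\exp\{-n\inf_F\bar K+o_P(n)\}$ times
$$
\int_{r_n\B}D^{(1)}D^{(2)}+\sum_iD^{(2)}(Y_i^{(1)})+\sum_iD^{(1)}(Y_i^{(2)}).
$$
By independence and \eqref{eED}, this expression has mean at most $Cn^{2k}r_n^k$.

By the logarithmic moment condition, almost surely all observations lie in $(r_n/3)\B$ for large $n$. Outside $r_n\B$ there are then no atoms, and $f^{(2)}(\theta)\leq CC'n^{M+2k}(1+\|\theta\|)^k$ by \eqref{eDcrude} and \eqref{efup}. By \eqref{etail} and Assumption \ref{A1},
$$
\int_{\|\theta\|>r_n}(1+\|\theta\|)^k\,\Pi^{(1)}(\dd\theta)=O(r_n^{-m})\quad\text{for every }m .
$$
Hence $\Lambda(\|\theta\|>r_n)\leq e^{-n}$ eventually. Since $\bar K\leq\log2<1$, we conclude that
$$
n^{-1}\log\Lambda(F)\leq-\inf_F\bar K+3k\epsilon+o_P(1).
$$
As $\epsilon$ is arbitrary, the proof is complete.
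\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Part (i) follows from \eqref{eline}.

For (ii), $\hat U_n(\theta_0)$ converges almost surely to $U_{\theta_0,P^\star}$, which is positive definite. By the law of the iterated logarithm, $n\|\bar u_n(\theta_0)\|^2=O(\log\log n)$, so $n\|\bar u_n(\theta_0)\|^3\to0$. Lemma \ref{L2}(iii) gives \eqref{enull}.

For (iii), put $\tilde A(y)=\min(1,\|y\|)A(y)$. This matrix is bounded, and $\tilde A\preceq A$. Since $k\geq2$, the distribution $P^\star$ is not concentrated on a line through $\theta_0$, so $P^\star\tilde A(Y-\theta_0)$ is positive definite. By \eqref{eD},
\begin{equation}\label{eDlow}
D_n(\theta_0)\geq n^k\det\mathbb{P}_n\tilde A(Y-\theta_0),
\end{equation}
which is eventually at least $cn^k$. Since $V_n^2(\theta_0)=O(\log\log n)$, \eqref{enull} shows that $B_n\to\infty$.

If $P^\star\|Y-\theta_0\|^{-1}<\infty$, then almost surely $\sum_i\|Y_i-\theta_0\|^{-1}=O(n)$ and $\max_i\|Y_i-\theta_0\|^{-1}=o(n)$. Hence $\sum_i\|Y_i-\theta_0\|^{-m}=o(n^m)$ for $m\geq2$. Every partition in the sum in \eqref{eD} has a block of size at least two, so $n^{-k}D_n(\theta_0)\to\det V_{\theta_0,P^\star}$. Substituting in \eqref{enull} completes the proof.
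\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Since $\Lambda(\R^k)\leq\sup f^{(1)}+\sup f^{(2)}$, part (i) follows from Lemma \ref{L3} and \eqref{eline}.

For (ii), let $N$ be the closed unit ball around $\theta_0$. By Lemma \ref{L4}, $\Lambda(N^c)=o_P(1)$. By the uniform law of large numbers used there, there is a $\kappa>0$ such that the events
$$
\Omega_j=\{\hat U^{(j)}(\theta)\succeq\kappa I_k\text{ for all }\theta\in N\}
$$
have probability tending to one.

Let $\theta_n=\theta_0+O(n^{-1/2})$ be deterministic, and write $V_j=V_{\theta_0,P_j^\star}$. The family $A(\cdot-\theta)$ is bounded in $L^{3/2}(P_j^\star)$, so it is continuous in $\theta$ in $L^1(P_j^\star)$. Together with \eqref{eU}, \eqref{eED} and the law of large numbers for $U$-statistics, this gives
\begin{equation}\label{eDL1}
\E^\star|n_j^{-k}D^{(j)}(\theta_n)-\det V_j|\to0 .
\end{equation}
It also shows that $\theta\mapsto P_j^\star U(Y-\theta)$ has derivative $-V_j$ at $\theta_0$. The variance of $U(Y-\theta_n)-U(Y-\theta_0)$ tends to zero. Therefore
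$$
\bar u^{(j)}(\theta_n)=\bar u^{(j)}(\theta_0)-V_j(\theta_n-\theta_0)+o_P(n^{-1/2})=V_j(\hat\theta^{(j)}-\theta_n)+o_P(n^{-1/2}).
$$
The last step uses the representation $\hat\theta^{(j)}-\theta_0=V_j^{-1}\bar u^{(j)}(\theta_0)+o_P(n^{-1/2})$, which holds for bounded densities when $k\geq2$ \citep{Ch92}.

Put $\phi_j(\theta)=\phi(\theta-\hat\theta^{(j)};\Sigma_j/n_j)$, so that $\phi_j\leq Cn^{k/2}$. Lemma \ref{L2}(ii) now gives $f^{(j)}(\theta_n)-\phi_j(\theta_n)=o_P(n^{k/2})$. On $\Omega_j$, it also gives $f^{(j)}\leq Cn^{-k/2}D^{(j)}$ throughout $N$. Define
$$
e_j(\theta)=n^{-k/2}\,\E^\star\{|f^{(j)}(\theta)-\phi_j(\theta)|\,\mathbf{1}_{\Omega_j}\}.
$$
By \eqref{eED}, and by the uniform integrability that \eqref{eDL1} provides,
\begin{equation}\label{eej}
\sup_Ne_j\leq C,\qquad\sup_{\|\theta-\theta_0\|\leq b/\sqrt n}e_j(\theta)\to0\quad\text{for every }b .
\end{equation}
Thus the integral of $|f^{(j)}-\phi_j|$ over $\{\|\theta-\theta_0\|\leq b/\sqrt n\}$ is $o_P(1)$. Since $\sqrt n(\hat\theta^{(j)}-\theta_0)$ is tight and $\Pi^{(j)}$ has mass one, the total variation distance between $\Pi^{(j)}$ and $\phi_j(\theta)\dd\theta$ is $o_P(1)$. In particular, $\Pi^{(j)}$ concentrates at the rate $n^{-1/2}$, and $\E^\star\Pi_a^{(j)}(\R^k)\to0$.

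By the independence of the samples and \eqref{eej},
\begin{align*}
n^{-k/2}\,\E^\star\Big\{\mathbf{1}_{\Omega_2}\int_N|f^{(2)}-\phi_2|\,\dd\Pi^{(1)}\Big\}&=\E^\star\int_Ne_2\,\dd\Pi^{(1)}\to0,\\
n^{-k/2}\,\E^\star\Big\{\mathbf{1}_{\Omega_1}\int_Nf^{(1)}\,\dd\Pi_a^{(2)}\Big\}&\leq C\,\E^\star\Pi_a^{(2)}(\R^k)\to0 .
\end{align*}
Hence
$$
\Lambda(\R^k)=\int_N\phi_2\,\dd\Pi^{(1)}+o_P(n^{k/2})=\int\phi_1\phi_2+o_P(n^{k/2}).
$$
The last integral is the Gaussian density in the theorem. After division by $n^{k/2}$, it is bounded and bounded away from zero in probability. Lemma \ref{L3} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
(i) Write $u=U(Y-\theta_0)$. The functions $\log(1+\lambda^Tu)$ are bounded and uniformly Lipschitz on $\|\lambda\|\leq1-\eta$. The strong law and \eqref{eshrink} therefore give $L_n(\theta_0)/n\to K(P^\star,\theta_0)$. The limit is positive because $P^\star u\neq0$.

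The sequence $\Delta_n(\theta_0)$ is non-decreasing and eventually positive. Also, $D_n(\theta_0)\leq e^{o(n)}$ almost surely. For $k=1$ this follows from \eqref{eD12}, and otherwise from \eqref{eDcrude}, \eqref{elog} and the Borel--Cantelli lemma. Lemma \ref{L2}(i) now gives the limit of $n^{-1}\log B_n$.

If $Q\in\mathcal{N}$ and $\lambda\in\B$, then $Q(1+\lambda^Tu)=1$. Jensen's inequality gives $P^\star\log(1+\lambda^Tu)\leq\mathrm{KL}(P^\star,Q)$.

Conversely, let $\lambda$ attain $K(P^\star,\theta_0)$. The one-sided derivative from $\lambda$ towards any $\lambda'\in\B$ is non-positive. By monotone convergence, this means that $P^\star\{(1+\lambda'^Tu)/(1+\lambda^Tu)\}\leq1$. Put
$$
a=P^\star\frac{1}{1+\lambda^Tu},\qquad m=P^\star\frac{u}{1+\lambda^Tu}.
$$
Then $a+\|m\|\leq1=a+\lambda^Tm$, so $\|m\|=1-a$. The measure
$$
Q=(1+\lambda^Tu)^{-1}P^\star+(1-a)\,\delta_{\theta_0-U(m)}
$$
therefore belongs to $\mathcal{N}$. It satisfies $\dd P^\star/\dd Q\leq1+\lambda^Tu$, so $\mathrm{KL}(P^\star,Q)\leq K(P^\star,\theta_0)$.

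(ii) With positive probability, $\Gamma_0$ has exactly two atoms of weight greater than one, and its other atoms have total weight at most one. Given this event, the two large atoms contribute to $R_0(\theta_0)$ independent vectors, each with density at least $c\|x\|^{-k}e^{-\|x\|}$ on $\|x\|>1$. In their convolution at $x\neq0$, restrict one vector to the unit ball around $-3U(x)$. This shows that $p_{\theta_0}(x)\geq ce^{-2\|x\|}$ almost everywhere. By continuity of $\rho_n$,
$$
f_n(\theta_0)\geq cD_n(\theta_0)\,\E\exp\Big\{-2\sum_{i=1}^nW_i-2\sum_{j=1}^kW_j'\Big\}=cD_n(\theta_0)\,3^{-n-k}.
$$
For $k\geq2$, the matrix $\int A(y-\theta_0)\beta(\dd y)$ is positive definite, and $A(Y_n-\theta_0)$ has the eigenvalue $\|Y_n-\theta_0\|^{-1}$. Hence $D_n(\theta_0)\geq c\|Y_n-\theta_0\|^{-1}$ by \eqref{eD}. If \eqref{elog} fails, the second Borel--Cantelli lemma gives $\|Y_n-\theta_0\|\leq4^{-n}$ infinitely often. Thus $B_n\geq c(4/3)^n$ infinitely often.
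\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
For $k\geq2$, a distribution with a density has a unique spatial median. Apply Lemma \ref{L3}, and Lemma \ref{L4} with $F=\R^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T6}]
Use the notation of the proof of Lemma \ref{L2} at $\theta=\theta_0$, and put
$$
\mathcal{E}_n=\frac1{\omega_k}\int_{\B}\prod_{i=1}^n(1+\lambda^Tu_i)\,\dd\lambda .
$$
Under any $Q\in\mathcal{N}$, this is a non-negative martingale with mean one. Ville's inequality gives $Q(\sup_n\mathcal{E}_n\geq t)\leq1/t$.

(i) If $\lambda=(n\hat\lambda+v)/(n+1)$ with $v\in\B$, then $1+\lambda^Tu_i\geq\frac{n}{n+1}(1+\hat\lambda^Tu_i)$. Hence $\mathcal{E}_n\geq(n+1)^{-k}e^{L_n-1}$. By the lower bound in Lemma \ref{L2}(i),
\begin{equation}\label{edom}
1/B_n\leq C_0n^{2k+1}\mathcal{E}_n .
\end{equation}
Ville's inequality gives (i).

(ii) For small $\kappa>0$ and $0<\epsilon\leq\kappa/8$, consider the event
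$$
\Omega_n'=\{\hat U_n\succeq\kappa I_k,\ \ \mathbb{P}_n\tilde A(Y-\theta_0)\succeq\kappa I_k,\ \ \|\bar u_n\|\leq\epsilon\}.
$$
By Hoeffding's inequality, it fails with $P^\star$-probability at most $Ce^{-cn}$. Take $\epsilon$ small enough and $n\geq C$. On $\Omega_n'$, Lemma \ref{L2}(iii) and \eqref{eDlow} give $B_n\geq cn^{k/2}e^{-L_n}$.

On the same event, $\|\hat\lambda\|\leq1/2$ and $\nabla\ell(\hat\lambda)=0$. The Hessian of $\ell$ has norm at most $16n$ on $\frac34\B$. Thus $\ell\geq L_n-8$ on the ball of radius $n^{-1/2}$ around $\hat\lambda$, and so $\mathcal{E}_n\geq cn^{-k/2}e^{L_n}$. The powers of $n$ cancel, and we obtain $1/B_n\leq C\mathcal{E}_n$ on $\Omega_n'$.

Let $n_\alpha=C_1\log(1/\alpha)$, with $C_1$ so large that these bounds apply for $n\geq n_\alpha$ and $\sum_{n\geq n_\alpha}Ce^{-cn}\leq\alpha$. By Ville's inequality, the probability that $B_n\leq\alpha$ for some $n\geq n_\alpha$ is at most $\alpha+C\alpha$. By \eqref{edom}, the probability that $B_n\leq\alpha$ for some $n<n_\alpha$ is at most $C_0n_\alpha^{2k+1}\alpha$. This proves both assertions.
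\end{proof}

\section{Discussion}\label{S7}

The credible region tests of \citet{BG20} and the Bayes factors studied here use the same prior and the same functional, but they depend on different features of the posterior. A credible region is governed by the Gaussian approximation. The Bayes factor depends on the density at one point, and so it is sensitive to whether the median is an atom of $P$. On the line it always is, and the Bayes factor is inconsistent under the null. In higher dimensions, the curvature of the norm lets the median lie between the atoms, and the usual parametric behavior is restored.

The null prior is not a Dirichlet process, but Theorem \ref{T1} gives the Bayes factor without having to sample from it. We have not studied the numerical evaluation of the formula. We also do not know whether the logarithmic factor in Theorem \ref{T6}(ii) can be removed. Our proof incurs it only during the first $O(\log(1/\alpha))$ observations.

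\end{document}
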